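# Sharp Limits of Smoothing Rules for Nuclear Norm Minimization IRLS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Iteratively reweighted least squares (IRLS) for nuclear norm minimization sets its smoothing parameter from the trailing singular values of the current iterate. Kümmerle, Masak and Stöger proved global linear convergence when this tail is measured in the $\ell_1$-norm and the null space constant is below $3/5$. They left open whether the cheaper $\ell_2$- and $\ell_\infty$-tails admit such a theorem. We determine how far their result extends. For $d\times d$ matrices of rank one, we find the exact critical null space constant of every $\ell_p$-tail rule. It is $3/4+1/(2d)$ for $p=1$, and asymptotically $2d^{-1/4}$ for $p=2$ and $2d^{-1/2}$ for $p=\infty$. The gap persists for random measurements. With Gaussian rank-one measurements whose factors have well-conditioned but anisotropic covariance, global convergence at rank $r$ requires order $d^2(r/d)^{1/p}$ measurements. This order suffices for $p\le2$ and $p=\infty$. The three rules therefore need order $rd$, $r^{1/2}d^{3/2}$ and $d^2$ measurements, although nuclear norm minimization itself succeeds with order $rd$.

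## 1 Introduction

A matrix $X_\star\in\mathbb R^{d\times d}$ of rank $r$ can be recovered from order $rd$ random linear measurements by minimizing the nuclear norm over
$$\mathcal F=\{X:\mathcal A(X)=\mathcal A(X_\star)\},\qquad \mathcal A:\mathbb R^{d\times d}\to\mathbb R^m .$$
IRLS approaches this problem through the smoothed objectives
$$\mathcal J_\varepsilon(X)=\sum_{i=1}^d j_\varepsilon(\sigma_i(X)),\qquad j_\varepsilon(s)=\begin{cases}s,&s>\varepsilon,\\ s^2/(2\varepsilon)+\varepsilon/2,&s\le\varepsilon.\end{cases}$$
Each iteration solves a weighted least squares problem and then updates the smoothing parameter by
$$\varepsilon_k=\min\{\varepsilon_{k-1},\phi_p(X^{(k)})\},\qquad \phi_p(X)=d^{-1/p}\big\|(\sigma_i(X))_{i>r}\big\|_p .\tag{1}$$

Kümmerle, Masak and Stöger (2026), cited below as KMS, prove linear convergence from every start for $p=1$ and null space constants below $3/5$. They also test the Frobenius rule $p=2$ and the customary rule $\phi_\infty=\sigma_{r+1}$. These keep fewer singular values above $\varepsilon_k$, which makes each step cheaper, and the Frobenius rule recovers almost as reliably in their experiments. Their conclusion asks whether the linear rates extend to these two rules.

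We show that they do not, and we quantify the loss.

- **The Critical Null Space Constant.** Theorem 1 gives an explicit threshold for every $p$. Below it, all runs converge linearly. Above it, for $r=1$, there is an instance on which every run fails, except one started at the solution. The constant $3/5$ can be raised to $3/4$ and asymptotically no further. For $p>1$, no dimension-free constant works.
- **A Polynomial Lower Bound on the Sample Size.** Theorem 2 shows that, for correlated rank-one measurements, convergence fails even locally until $m$ reaches order $d^2(r/d)^{1/p}$. It suffices to take the Gaussian model of KMS and multiply a tenth of the coordinates of the sensing vectors by three.
- **A Matching Upper Bound.** Theorem 3 proves global linear convergence above this order for $p\le2$, and for all $p$ when $r$ is bounded.

| Rule | Guarantee in KMS | Critical constant, $r=1$ | Order of $m$, correlated model |
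|---|---|---|---|
| $\ell_1$-tail | constant below $3/5$ | $3/4+1/(2d)$ | $rd$ |
| $\ell_2$-tail | open | $(2+o(1))d^{-1/4}$ | $r^{1/2}d^{3/2}$ |
| $\ell_\infty$-tail | open | $(2+o(1))d^{-1/2}$ | $d^2$ |

**Outline.** Section 2 reviews earlier work. Section 3 gives criteria for convergence and for stalling, and Section 4 states the main results. Their proofs are in Appendix A. Appendix B proves the standard estimates they use.

**Notation.** We write $\|\cdot\|_p$ for $\ell_p$- and Schatten-$p$ norms, and $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms. A best rank-$r$ approximation of $X$ is $X_r$, and $\beta(X)=\|X-X_r\|_*$. Thus
$$\beta(X)/d=\phi_1(X)\le\phi_p(X)\le\sigma_{r+1}(X).$$
The matrices $U,V\in\mathbb R^{d\times r}$ hold the singular vectors of $X_\star$, and $\sigma_\star=\sigma_r(X_\star)$. We put $Z_\perp=(I-UU^\top)Z(I-VV^\top)$. The orthogonal projection onto $\ker\mathcal A$ is $P$.

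## 2 Related Work

**Smoothing Rules for IRLS.** Daubechies et al. (2010) and Fornasier, Rauhut and Ward (2011) analyze rules based on one trailing entry or singular value, with a prefactor inversely proportional to the dimension. The unscaled rule $\sigma_{r+1}$ is used for nonconvex objectives by Kümmerle and Sigl (2018) and Kümmerle and Mayrink Verdun (2021). Our results concern the nuclear norm only.

Kümmerle, Mayrink Verdun and Stöger (2021) obtained a global linear rate for the $\ell_1$-tail rule in sparse recovery, and Proposition 1 follows their argument. Peng, Kümmerle and Vidal (2022, Theorem 1) proved that constants below $3/4$ suffice in robust $\ell_1$-regression. The positive part of Theorem 1 for $p=1$ is the matrix counterpart of their result.

**Examples of Failure.** The closest negative result is due to Aravkin, Burke and He (2019). They show that the algorithm of Daubechies et al. can fail from specially chosen starts when the null space constant is close to one. Our deterministic examples fail from every nontrivial start and, for $p>1$, have constants tending to zero.

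**Rank Consistency.** Bach (2008) characterized when nuclear norm regularized least squares finds the correct rank. The matrix $\Theta$ below is, up to sign and basis, the one in his condition for factored covariances. We use a violation of that condition to bound the sample size of a noiseless algorithm whose convex program is exact. The error bounds in Lemma 5 adapt the usual argument for the matrix Lasso (Negahban and Wainwright, 2011).

## 3 The Algorithm and Its Descent Properties

Let $X=U_X\operatorname{diag}(\sigma)V_X^\top$ be a singular value decomposition and $\lambda_i=\max(\sigma_i,\varepsilon)$. The weight operator is
$$W_{X,\varepsilon}(Z)=U_X\big[H\circ(U_X^\top ZV_X)\big]V_X^\top .$$
It is *admissible* if $H_{ij}$ is $\lambda_i^{-1}$, or $\lambda_j^{-1}$, or their power mean of a fixed order $q\ge-1$. The harmonic mean gives $H_{ij}=2/(\lambda_i+\lambda_j)$. In every case $0\prec W_{X,\varepsilon}\preceq\varepsilon^{-1}I$.

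KMS (Proposition 1, Theorem 1, Lemma 1 and Appendix B.3) prove that admissible weights satisfy $W_{X,\varepsilon}(X)=\nabla\mathcal J_\varepsilon(X)$ and
$$\mathcal J_\varepsilon(X+Z)\le\mathcal J_\varepsilon(X)+\langle\nabla\mathcal J_\varepsilon(X),Z\rangle+\tfrac12\langle Z,W_{X,\varepsilon}(Z)\rangle\quad\text{for all }X,Z.\tag{2}$$

A *run* of IRLS$_p$ starts from some $X^{(0)}\in\mathcal F$ with $\varepsilon_{-1}=\infty$. It alternates (1) with
$$X^{(k+1)}=\operatorname*{argmin}_{Z\in\mathcal F}\ \langle Z,W_{X^{(k)},\varepsilon_k}(Z)\rangle,$$
and stops if $\varepsilon_k=0$. Allowing any start is equivalent to allowing any positive definite initial weight, as KMS do. The default start is the point of $\mathcal F$ with least Frobenius norm. Weights are admissible throughout. We set
$$\Gamma_k=\mathcal J_{\varepsilon_k}(X^{(k)})-\|X_\star\|_*,\qquad \mathcal J_0=\|\cdot\|_* .$$

The operator $\mathcal A$ has the *null space property* (NSP) of order $r$ with constant $\eta<1$ if $\|N_r\|_*\le\eta\,\beta(N)$ for all $N\in\ker\mathcal A$. We then write $\chi=(1-\eta)/(1+\eta)$, and $\eta_1\le\eta$ for the constant of order one.

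**Lemma 1 (Descent).** *Every step satisfies*
$$\mathcal J_{\varepsilon_k}(X^{(k+1)})\le\mathcal J_{\varepsilon_k}(X^{(k)})-\tfrac{\varepsilon_k}{2}\big\|P\nabla\mathcal J_{\varepsilon_k}(X^{(k)})\big\|_F^2 .$$

The next two statements reduce the behavior of the algorithm to properties of $\mathcal J_\varepsilon$ that do not involve the weights.

**Proposition 1 (Criterion for Linear Convergence).** *Assume the NSP. Suppose that $\mu>0$ and*
$$\langle\nabla\mathcal J_\varepsilon(X),X-X_\star\rangle\ge\mu\|X-X_\star\|_F\quad\text{whenever }X\in\mathcal F\text{ and }0<\varepsilon\le\phi_p(X).$$
*Then every run satisfies $\chi\|X^{(k)}-X_\star\|_*\le\Gamma_k\le(1-\mu^2/(5d))^k\,\Gamma_0$.*

**Proposition 2 (Criterion for Stalling).** *Assume the NSP. Suppose that, for some $\varepsilon>0$, every minimizer $X$ of $\mathcal J_\varepsilon$ on $\mathcal F$ has $\phi_p(X)>\varepsilon$. Then there is $Y\in\mathcal F$ with $\phi_p(Y)=\varepsilon$ such that every run started close enough to $Y$ has $\varepsilon_k=\varepsilon_0>0$ for all $k$. The accumulation points of such a run minimize $\mathcal J_{\varepsilon_0}$ on $\mathcal F$, and none equals $X_\star$.*

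## 4 Sharp Limits of the Tail Rules

### 4.1 The Critical Null Space Constant

For a nonnegative vector $t$, let $\Psi(t)=\sum_i\min(t_i,t_i^2)$. Define
$$\zeta_p=\min\Big\{\frac{\Psi(t)}{\|t\|_1}:t\in[0,\infty)^{d-r},\ \|t\|_p=d^{1/p}\Big\},\qquad \omega=d^{-(1-1/p)/2}.$$

**Lemma 2 (Size of the Threshold).** *We have*
$$\zeta_1=\frac34+\frac{r+1}{4d},\qquad \frac{2\omega}{1+2\omega}\le\zeta_p\le\frac{2\omega d}{d-r}\quad\text{for }p>1 .$$

Call an instance $(\mathcal A,X_\star)$ *bad* if no run with $X^{(0)}\ne X_\star$ converges to $X_\star$, and the default start differs from $X_\star$.

**Theorem 1 (Critical Null Space Constant).** *Let $1\le p\le\infty$.*

*(a) If $\mathcal A$ has the NSP of order $r$ with $\eta<\zeta_p$, then for every $X_\star$ of rank $r$, every run satisfies*
$$\chi\|X^{(k)}-X_\star\|_*\le\Gamma_k\le\Big(1-\frac{\chi^2(\zeta_p-\eta)^2}{5\eta_1d}\Big)^k\Gamma_0 .$$

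*(b) If $r=1$ and $\zeta_p<\eta<1$, there is a bad instance with NSP constant $\eta$.*

*(c) For every $r\le d/4$, there is a bad instance with NSP constant at most $3/4+r/d$ if $p=1$, and at most $6\omega+2r/d$ if $p>1$.*

The proof is in Appendix A.2. The bad instances work for all admissible weights at once. A term of order $r/d$ in (c) is unavoidable, since a nontrivial kernel forces $\eta\ge r/(d-r)$.

**Remark 1.** A restricted isometry assumption does not help when $p>1$. The kernel in (c) is spanned by a matrix $N$ with $\|N\|_F\le4\omega\|N\|_*$. The operator $Z\mapsto Z-\langle\operatorname{sgn}N,Z\rangle N/\|N\|_*$ has the same kernel and hence the same runs. It moves each rank-$k$ matrix $Z$ by at most $4\omega\sqrt k\,\|Z\|_F$.

### 4.2 Sample Complexity for Rank-One Measurements

Let $\mathcal A(Z)_i=a_i^\top Zb_i$, with independent vectors
$$a_i\sim N(0,\Sigma_1),\qquad b_i\sim N(0,\Sigma_2),\qquad I\preceq\Sigma_1,\Sigma_2\preceq\kappa I .$$
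For a fixed $X_\star$, define
$$\Theta_1=\Sigma_1U(U^\top\Sigma_1U)^{-1}-U,\qquad \Theta_2=\Sigma_2V(V^\top\Sigma_2V)^{-1}-V,\qquad \Theta=\Theta_1\Theta_2^\top .$$

**Theorem 2 (Lower Bound on the Sample Size).** *Suppose $\|\Theta\|_*\ge(1+\delta)r$ with $\delta>0$. There are $c,C>0$, depending only on $\kappa$ and $\delta$, such that if*
$$Crd\le m\le c\,d^2(r/d)^{1/p},$$
*then the following hold with probability at least $1-C/d$.*

*(a) The operator $\mathcal A$ has the NSP of order $r$ with $\eta=1/10$.*

*(b) Every neighborhood of $X_\star$ in $\mathcal F$ contains a nonempty open set of starts from which IRLS$_p$ does not converge to $X_\star$. There is also a nonempty open set of starts for which*
$$\liminf_k\|X^{(k)}-X_\star\|_F\ge c\,\sigma_\star .$$

*(c) For $p=\infty$ and harmonic-mean weights, no run converges to $X_\star$ unless one of its iterates equals $X_\star$ exactly.*

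By (a) and Theorem 1, the $\ell_1$-tail rule converges linearly from every start on the same data. The proof is in Appendix A.4.

The exponent has a simple origin. A minimizer of $\mathcal J_\varepsilon$ resembles a matrix Lasso solution with regularization parameter of order $\varepsilon d^2/m$. The condition on $\Theta$ forces spurious singular values of that size. Their contribution to $\phi_p$ is of order $(r/d)^{1/p}\varepsilon d^2/m$, which exceeds $\varepsilon$ in the stated range.

**Example 1.** The hypothesis can hold for typical ground truths. Let $\Sigma_1=\Sigma_2=\Sigma$, fix $r$, and let $X_\star$ have Gaussian factors independent of $\mathcal A$. We have
$$\Theta_1^\top\Theta_1=(U^\top\Sigma U)^{-1}U^\top\Sigma^2U(U^\top\Sigma U)^{-1}-I ,$$
and likewise for $\Theta_2$. By the law of large numbers, the $r$ leading singular values of $\Theta$ equal
$$d\operatorname{tr}(\Sigma^2)/(\operatorname{tr}\Sigma)^2-1+o(1)$$
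in probability as $d\to\infty$. If a tenth of the coordinates have variance $9$ and the rest have variance $1$, this number is $16/9$. For covariances proportional to $(\rho^{|i-j|})_{ij}$, its limit exceeds $1$ whenever $1/\sqrt3<\rho<1$.

**Theorem 3 (Matching Upper Bound).** *There are $c,C>0$, depending only on $\kappa$, with the following property. Suppose*
$$m\ge C\,r^{\max(1/p,\,1/2)}\,d^{2-1/p}.$$
*Then, with probability at least $1-C/d$, every run for every $X_\star$ of rank $r$ satisfies*
$$\tfrac9{11}\|X^{(k)}-X_\star\|_*\le\Gamma_k\le(1-cr/d)^k\,\Gamma_0 .$$

The proof is in Appendix A.3. The two theorems match up to constants for $p\le2$, and for all $p$ when $r$ is bounded. They also match for $p=\infty$, because $\mathcal A$ is almost surely injective once $m\ge d^2$.

## 5 Conclusion

The choice of tail norm changes the sample complexity of IRLS by a power of the dimension. Among the rules (1), only the $\ell_1$-tail keeps a dimension-free null space condition and the optimal order $rd$ for all well-conditioned covariances. Its critical constant is asymptotically $3/4$.

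Several questions remain open. For $1<p<\infty$, Theorem 2 gives open sets of failing starts but does not say whether the default start is among them. The dependence on $r$ is not sharp for $2<p<\infty$. The lower bound does not cover isotropic sensing vectors, for which $\Theta=0$, so it is consistent with the experiments of KMS. Finally, like the theorems of KMS, our results take the rank estimate equal to the true rank.

## Appendix A Proofs of Main Results

We use the following standard consequences of Mirsky's inequality, proved in Appendix B.1.

**Lemma 3.** *For all matrices $Z,N$,*
$$\|Z+N\|_*-\|Z\|_*+2\beta(Z)\ge\beta(N)-\|N_r\|_* .\tag{3}$$
*Under the NSP, let $X\in\mathcal F$ and $\Delta=\|X_\star\|_*-\|X_r\|_*$. Then*
$$\chi\|X-X_\star\|_*\le\beta(X)-|\Delta|,\qquad |\Delta|\le\eta\,\beta(X).$$

Note that $\|X\|_*-\|X_\star\|_*=\beta(X)-\Delta$ and $\|X\|_*\le\mathcal J_\varepsilon(X)\le\|X\|_*+d\varepsilon/2$. Hence, on $\mathcal F$,
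$$\chi\|X-X_\star\|_*\le\min\{d\phi_p(X),\ \mathcal J_\varepsilon(X)-\|X_\star\|_*\},\tag{4}$$
$$\mathcal J_\varepsilon(X)-\|X_\star\|_*\le\tfrac52d\varepsilon\quad\text{if }\phi_p(X)\le\varepsilon.\tag{5}$$

### A.1 Proofs of Lemma 1 and Propositions 1 and 2

**Proof of Lemma 1.** Put $X=X^{(k)}$ and $\varepsilon=\varepsilon_k$. Since $W_{X,\varepsilon}(X)=\nabla\mathcal J_\varepsilon(X)$, the step $X^{(k+1)}-X$ minimizes the right side of (2) over $Z\in\ker\mathcal A$. Compare it with $Z=-\varepsilon P\nabla\mathcal J_\varepsilon(X)$ and use $W_{X,\varepsilon}\preceq\varepsilon^{-1}I$. ∎

**Proof of Proposition 1.** The function $\mathcal J_\varepsilon$ is nondecreasing in $\varepsilon$, so $\Gamma_k$ is nonincreasing. For some $l\le k$ we have $\varepsilon_k=\varepsilon_l=\phi_p(X^{(l)})$. By (5),
$$\Gamma_k\le\Gamma_l\le\tfrac52d\varepsilon_k .$$
If $\varepsilon_k>0$, the hypothesis gives $\|P\nabla\mathcal J_{\varepsilon_k}(X^{(k)})\|_F\ge\mu$. Lemma 1 then yields
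$$\Gamma_{k+1}\le\Gamma_k-\varepsilon_k\mu^2/2\le(1-\mu^2/(5d))\,\Gamma_k .$$
The error bound follows from (4). ∎

**Proof of Proposition 2.** For $e>0$, define
$$b(e)=\min\{\mathcal J_e(X):X\in\mathcal F,\ \phi_p(X)\le e\}.$$
The constraint sets contain $X_\star$, are closed, and are bounded locally uniformly in $e$ by (4). Thus the minimum is attained and $b$ is lower semicontinuous.

Let $Y$ attain $b(\varepsilon)$. By hypothesis, $Y$ does not minimize the convex function $\mathcal J_\varepsilon$ on $\mathcal F$. Therefore $P\nabla\mathcal J_\varepsilon(Y)\ne0$. Also $\phi_p(Y)=\varepsilon$, since otherwise $Y$ would be a local minimizer.

As $X^{(0)}\to Y$, we have $\varepsilon_0\to\varepsilon$, and Lemma 1 gives
$$\limsup\mathcal J_{\varepsilon_0}(X^{(1)})\le b(\varepsilon)-\tfrac\varepsilon2\|P\nabla\mathcal J_\varepsilon(Y)\|_F^2<\liminf b(\varepsilon_0).$$
So $\mathcal J_{\varepsilon_0}(X^{(1)})<b(\varepsilon_0)$ for all starts near $Y$.

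Whenever $\mathcal J_{\varepsilon_0}(X^{(k)})<b(\varepsilon_0)$, the definition of $b$ forces $\phi_p(X^{(k)})>\varepsilon_0$. The smoothing parameter then stays unchanged, and Lemma 1 preserves the strict inequality. By induction, $\varepsilon_k=\varepsilon_0$ for all $k$.

Summing Lemma 1 gives $P\nabla\mathcal J_{\varepsilon_0}(X^{(k)})\to0$. Every accumulation point is therefore a minimizer, and it has $\phi_p\ge\varepsilon_0$. ∎

### A.2 Proofs of Lemma 2 and Theorem 1 (Critical Null Space Constant)

For $s\ge1$ we have $\Psi(st)\ge s\Psi(t)$. Consequently,
$$\Psi(t)\ge\zeta_p\|t\|_1\quad\text{whenever }\|t\|_p\ge d^{1/p}.\tag{6}$$
Every such $t\in[0,\infty)^{d-r}$ has an entry at least $1$.

**Proof of Lemma 2.** For $p=1$,
$$\|t\|_1-\Psi(t)=\sum_i(t_i-t_i^2)_+\le(d-r-1)/4 ,$$
with equality if all entries but one equal $1/2$. Dividing by $\|t\|_1=d$ gives $\zeta_1$.

Let $p>1$, and note that $d^{1/p}=d\omega^2$. The vector
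$$t^\circ=(d^{1/p},\omega,\dots,\omega)$$
has $\Psi(t^\circ)<2d\omega^2$ and $\|t^\circ\|_1\ge(d-r)\omega$. The upper bound follows from (6).

For the lower bound, take $t$ with $\|t\|_p=d^{1/p}$. Let $dy$ be the sum of its entries that are at least $1$, and let $dx$ be the sum of the others, so $x<1$. For finite $p$ we have $d\le(dy)^p+dx$, and for $p=\infty$ we have $dy\ge1$. In both cases $y\ge\omega^2(1-x)$.

Cauchy–Schwarz gives $\Psi(t)\ge d(y+x^2)$. With $\zeta=2\omega/(1+2\omega)$,
$$\big(\Psi(t)-\zeta\|t\|_1\big)/d\ge(1-\zeta)y+x^2-\zeta x .$$
This is nonnegative if $x\ge\zeta$. Otherwise it is at least $(1-\zeta)^2\omega^2-\zeta^2/4=0$. ∎

**Proof of Theorem 1(a).** Let $X\in\mathcal F$ and $0<\varepsilon\le\phi_p(X)$. Put $N=X-X_\star$ and $t=(\sigma_i(X)/\varepsilon)_{i>r}$, so that (6) applies.

The gradient $G=\nabla\mathcal J_\varepsilon(X)$ has the singular vectors of $X$ and singular values $\min(1,\sigma_i(X)/\varepsilon)$. Since $\sigma_r(X)\ge\varepsilon$, Lemma 3 gives
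$$\langle G,N\rangle\ge\|X_r\|_*+\varepsilon\Psi(t)-\|X_\star\|_*\ge(\zeta_p-\eta)\beta(X)\ge\chi(\zeta_p-\eta)\|N\|_* .$$
Also $\|N\|_F^2\le\|N\|\,\|N\|_*\le\eta_1\|N\|_*^2$. Apply Proposition 1 with $\mu=\chi(\zeta_p-\eta)/\sqrt{\eta_1}$. ∎

**Proof of Theorem 1(b) and (c).** Take a nonnegative $t$ with $\|t\|_p\ge d^{1/p}$, and take $\alpha$ with $r\alpha>\Psi(t)$. Set
$$X_\star=\operatorname{diag}(I_r,0),\qquad N=\operatorname{diag}(-\alpha I_r,t),\qquad \ker\mathcal A=\operatorname{span}\{N\}.$$
We first show that this instance is bad. Scaling $(\alpha,t)$ down preserves $r\alpha>\Psi(t)$, so we may assume $\|t\|_p=d^{1/p}$.

Write $X^{(k)}=X_\star+s_kN$. The default start has $s_0=r\alpha/\|N\|_F^2\ne0$. All admissible weights act entrywise on diagonal matrices, with reciprocal weights
$$w_0=\max(|1-s_k\alpha|,\varepsilon_k),\qquad w_i=\max(|s_k|t_i,\varepsilon_k).$$
Minimizing $r(1-s\alpha)^2/w_0+s^2\sum_it_i^2/w_i$ over $s$ gives
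$$s_{k+1}=\frac{r\alpha}{r\alpha^2+w_0\sum_it_i^2/w_i}>0 .$$
Thus no later iterate equals $X_\star$.

Suppose $s_k\to0$. For large $k$ we have $\varepsilon_k\le\phi_p(X^{(k)})=s_k$. Hence $w_0\le1$ and $w_i\ge\varepsilon_k\max(t_i,1)$. It follows that, for large $k$,
$$s_{k+1}\ge\varepsilon_k\,\frac{r\alpha}{\varepsilon_kr\alpha^2+\Psi(t)}\ge\varepsilon_k .$$
Then $\varepsilon_k$ is eventually constant, contradicting $0<\varepsilon_k\le s_k\to0$. The instance is bad.

It remains to choose $t$ and $\alpha$.

- For (b), let $t$ attain $\zeta_p$ and put $\alpha=\eta\|t\|_1$. Then $\alpha>\Psi(t)\ge\max_it_i$, so the NSP constant is exactly $\eta$.
- For (c) with $p=1$, let $t$ have $r$ entries $d/(2r)+1$ and $d-2r$ entries $1/2$. Then $\|t\|_1=d$ and $\Psi(t)=3d/4+r/2$. Put $r\alpha=3d/4+r$. Since $\alpha\ge\max_it_i$, the NSP constant is $3/4+r/d$.
- For (c) with $p>1$, take $t=t^\circ$ and $r\alpha=2d\omega^2$. Then $\|N_r\|_*\le3d\omega^2+r\omega$ and $\beta(N)\ge(d-2r)\omega\ge d\omega/2$. The ratio is at most $6\omega+2r/d$.

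In the last case $\|N\|_F^2\le6d^2\omega^4$ and $\|N\|_*\ge3d\omega/4$, which gives the bound used in Remark 1. ∎

### A.3 Proof of Theorem 3 (Upper Bound)

From now on, $c$ and $C$ may change from line to line. They depend only on $\kappa$ and, in Appendix A.4, also on $\delta$. Put
$$K=\mathcal A\mathcal A^*,\qquad \nu=\operatorname{tr}\Sigma_1\operatorname{tr}\Sigma_2\in[d^2,\kappa^2d^2],\qquad \tau=\varepsilon\nu/m .$$

**Lemma 4 (Concentration).** *Let $d\le m\le d^2$. With probability at least $1-C/d$, all $Z$ satisfy*
$$\|\mathcal A Z\|_2\le Cd\|Z\|_F,\qquad \|Z\|_F\le C\Big(\frac{\|\mathcal AZ\|_2}{\sqrt m}+\sqrt{\frac dm}\,\|Z\|_*\Big).\tag{7}$$
*Fix a matrix $F$ and $\gamma\in(0,1)$, and suppose $m\le c_\gamma d^2$. With probability at least $1-C_\gamma/d$, we also have*
$$\|\nu K^{-1}-I\|\le\gamma,\qquad \|\mathcal AF\|_2\le C\sqrt m\,\|F\|_F,\tag{8}$$
*and, for all $Z$,*
$$\Big|\frac{\langle\mathcal AF,\mathcal AZ\rangle}m-\langle\Sigma_1F\Sigma_2,Z\rangle\Big|\le\|F\|_F\Big(\gamma\frac{\|\mathcal AZ\|_2}{\sqrt m}+\gamma\|Z\|_F+C_\gamma\sqrt{\frac dm}\,\|Z\|_*\Big).\tag{9}$$

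The proof is in Appendix B.2. Assume (7) and $m\ge C_0rd$, with $C_0$ large. Every $N\in\ker\mathcal A$ then satisfies
$$\|N_r\|_*\le\sqrt r\,\|N\|_F\le\|N\|_*/11 .$$
This is the NSP with $\eta=1/10$.

Call $(D,G)$ an *$\varepsilon$-pair* if
$$D+\varepsilon G\in\ker\mathcal A,\qquad \langle G,D\rangle\ge\|D\|_*-3\sqrt r\,\|D\|_F .$$
Each $X\in\mathcal F$ gives such a pair by setting
$$G=\nabla\mathcal J_\varepsilon(X),\qquad S=X-\varepsilon G,\qquad D=S-X_\star.\tag{10}$$
Indeed, $S$ has singular values $(\sigma_i(X)-\varepsilon)_+$, while $\|G\|\le1$ and $\langle G,S\rangle=\|S\|_*$. By (3),
$$\langle G,D\rangle\ge\|S\|_*-\|X_\star\|_*\ge\|D\|_*-2\sqrt r\,\|D\|_F .$$

**Lemma 5.** *Every $\varepsilon$-pair satisfies at least one of the following.*

*(i) $\|D\|_*+\varepsilon\|G\|_F^2\le Cr\tau$ and $\|D\|_F+\varepsilon\|G\|_F+m^{-1/2}\|\mathcal AD\|_2\le C\sqrt r\,\tau$.*

*(ii) $\langle G,D+\varepsilon G\rangle>c\sqrt r\,\|D+\varepsilon G\|_F$.*

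**Proof.** Put $h=\|D\|_*+\varepsilon\|G\|_F^2$. We have $\mathcal AD=-\varepsilon\mathcal AG$, as well as $\varepsilon d^2\le m\tau$ and $\varepsilon\le\tau$. Thus (7) gives
$$\varepsilon\|G\|_F+\frac{\|\mathcal AD\|_2}{\sqrt m}\le C\sqrt{\tau h},\qquad \|D\|_F\le C\sqrt{\tau h}+\frac h{12\sqrt r}.$$
It follows that
$$\langle G,D+\varepsilon G\rangle\ge h-3\sqrt r\,\|D\|_F\ge\tfrac34h-C\sqrt{r\tau h}.$$
Choose $C_1$ large. If $h\le C_1r\tau$, these estimates give (i). Otherwise they give $\langle G,D+\varepsilon G\rangle\ge h/2>0$ and $\|D+\varepsilon G\|_F\le Ch/\sqrt r$, which imply (ii). ∎

**Proof of Theorem 3.** The case $m\ge d^2$ is trivial by injectivity, so let $m<d^2$. The hypothesis implies $m\ge C_0rd$.

Let $X\in\mathcal F$ with $\phi_p(X)\ge\varepsilon>0$, and form the pair (10). Suppose (i) holds. Since $X_\star$ has rank $r$,
$$d^{1/p}\phi_p(X)\le\|X-X_\star\|_p\le\|D\|_p+\varepsilon\|G\|_p .$$
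For $p\le2$, interpolation gives $\|D\|_p\le Cr^{1/p}\tau$. Moreover,
$$\|G\|_p\le d^{1/p-1/2}\|G\|_F\le Cd^{1/p}\sqrt{rd/m}.$$
For $p>2$, we have $\|D\|_p+\varepsilon\|G\|_p\le C\sqrt r\,\tau$. In both cases,
$$\frac{\phi_p(X)}\varepsilon\le C\,\frac{r^{\max(1/p,1/2)}d^{2-1/p}}m+C\sqrt{\frac{rd}m}<1 ,$$
provided the constant in the theorem is large enough. This contradicts $\phi_p(X)\ge\varepsilon$.

So (ii) holds, and Proposition 1 applies with $\mu=c\sqrt r$ and $\chi=9/11$. ∎

### A.4 Proof of Theorem 2 (Lower Bound)

#### A.4.1 A Test Matrix

The matrices $\Theta_j$ satisfy $U^\top\Theta_1=0$, $V^\top\Theta_2=0$ and $\|\Theta_j\|\le\kappa$. Write a compact singular value decomposition $\Theta=\sum_j\theta_jx_jy_j^\top$, and put $Z_0=-\sum_jx_jy_j^\top$. Then $U^\top Z_0=0$ and $Z_0V=0$. Define
$$F=(I-U\Theta_1^\top)Z_0(I-\Theta_2V^\top),\qquad E=\Sigma_1F\Sigma_2 .$$
Both matrices have rank at most $r$ and spectral norm at most $C$. Direct multiplication gives
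$$F_\perp=Z_0,\qquad \langle F,UV^\top\rangle=\langle\Theta,Z_0\rangle=-\|\Theta\|_* .$$

Next, $U^\top\Sigma_1=(U^\top\Sigma_1U)(U+\Theta_1)^\top$ and $(U+\Theta_1)^\top F=0$. Hence $U^\top E=0$, and likewise $EV=0$. Thus $E=E_\perp$.

Since $\|Z_0\|_*\le r$, every $G$ with $\|G_\perp\|\le1$ satisfies
$$\langle F,G\rangle\le-\delta r+C\sqrt r\,\|G-G_\perp-UV^\top\|_F .\tag{11}$$

We work on the event of Lemma 4 for this $F$, with $\gamma$ chosen in the next proof. The assumption on $m$ ensures $m\le c_\gamma d^2$. Part (a) of the theorem was shown after Lemma 4.

**Lemma 6.** *If $(D,G)$ is an $\varepsilon$-pair and $G\perp\ker\mathcal A$, then Lemma 5(i) holds and*
$$|\tau\langle F,G\rangle+\langle E,D\rangle|\le\delta r\tau/4 .$$

**Proof.** We have $\langle G,D+\varepsilon G\rangle=0$, which excludes (ii). Write $G=\mathcal A^*z$. Then $\mathcal AD=-\varepsilon Kz$, so
$$\tau\langle F,G\rangle=-\frac1m\langle\mathcal AF,\nu K^{-1}\mathcal AD\rangle .$$
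By (8) and (i), replacing $\nu K^{-1}$ with $I$ changes the right side by at most $C\gamma r\tau$. By (9) and (i), the resulting expression differs from $-\langle E,D\rangle$ by at most
$$\big(C\gamma+C_\gamma\sqrt{rd/m}\big)\,r\tau .$$
Choose $\gamma$ small, and then choose the lower bound on $m/(rd)$ large. ∎

#### A.4.2 Smoothed Minimizers Have a Large Tail

**Lemma 7.** *There is $c_1>0$ such that, if $0<\tau\le c_1\sigma_\star/\sqrt r$, every minimizer $X$ of $\mathcal J_\varepsilon$ on $\mathcal F$ satisfies*
$$\phi_p(X)\ge c\,(r/d)^{1/p}\,\tau\qquad\text{for all }1\le p\le\infty .$$

**Proof.** Form the pair (10). Optimality gives $G\perp\ker\mathcal A$, so Lemma 6 applies.

Let $u_j,v_j$ be the columns of $U,V$, and put $g_j=u_j^\top Gv_j\le1$. We have
$$\langle G,X_\star\rangle=\|S\|_*-\langle G,D\rangle\ge\|X_\star\|_*-2\|D\|_* .$$
Hence $\sum_j(1-g_j)\le Cr\tau/\sigma_\star$. Using $\|G\|\le1$,
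$$\|G-G_\perp-UV^\top\|_F^2\le\|GV-U\|_F^2+\|G^\top U-V\|_F^2\le4\sum_j(1-g_j)\le Cr\tau/\sigma_\star .$$
For small $c_1$, (11) gives $\langle F,G\rangle\le-3\delta r/4$. By Lemma 6,
$$\langle E,S\rangle=\langle E,D\rangle\ge\delta r\tau/2 .$$

We next remove the leading part of $S$. Put $B=S_r-X_\star$. Then
$$\|B\|_F\le2\|D\|_F\le C\sqrt r\,\tau\le\sigma_\star/2 .$$
So $U^\top S_rV$ is invertible, with inverse of norm at most $2/\sigma_\star$. Since $S_r$ has rank at most $r$, its Schur complement vanishes:
$$(S_r)_\perp=(I-UU^\top)BV\,(U^\top S_rV)^{-1}\,U^\top B(I-VV^\top).$$
Therefore, for small $c_1$,
$$|\langle E,S_r\rangle|\le C\|B\|_F^2/\sigma_\star\le Cr\tau^2/\sigma_\star\le\delta r\tau/4 .$$
Hölder's inequality and $\sigma_i(S)\le\sigma_i(X)$ now give
$$\delta r\tau/4\le\langle E,S-S_r\rangle\le Cr^{1-1/p}\|S-S_r\|_p\le Cr^{1-1/p}d^{1/p}\phi_p(X).\qquad∎$$

**Proof of Theorem 2(b).** Recall that $\tau\ge\varepsilon d^2/m$. If the constant in the upper bound on $m$ is small enough, Lemma 7 gives $\phi_p(X)>\varepsilon$ for every minimizer, whenever $\tau\le c_1\sigma_\star/\sqrt r$.

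Proposition 2 then supplies an open set of failing starts around a point $Y$ with $\phi_p(Y)=\varepsilon$. By (4), $Y\to X_\star$ as $\varepsilon\to0$. This proves the first assertion.

For the second, take $\tau=c_1\sigma_\star/(2\sqrt r)$. Shrink the open set so that $\varepsilon/2\le\varepsilon_0\le2\varepsilon$. Every accumulation point $X$ minimizes $\mathcal J_{\varepsilon_0}$. Lemma 7 with exponent $2$ gives
$$\|X-X_\star\|_F\ge\sqrt d\,\phi_2(X)\ge c\,\sigma_\star .\qquad∎$$

#### A.4.3 Arbitrary Starts for the Spectral Tail

**Proof of Theorem 2(c).** Fix $\mathcal A$ in the event above, and suppose that an infinite run converges to $X_\star$. Then $0<\varepsilon_k\le\sigma_{r+1}(X^{(k)})\to0$. Hence $\varepsilon_k=\sigma_{r+1}(X^{(k)})$ for infinitely many $k$.

For such a $k$, write $\varepsilon=\varepsilon_k$. Let $l>k$ be the first later index with $\sigma_{r+1}(X^{(l)})\le\varepsilon$. The smoothing parameter equals $\varepsilon$ in steps $k,\dots,l-1$. Lemma 1 and (5) give
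$$\mathcal J_\varepsilon(X^{(l)})\le\mathcal J_\varepsilon(X^{(k+1)})\le\mathcal J_\varepsilon(X^{(k)})\le\|X_\star\|_*+\tfrac52d\varepsilon .\tag{12}$$
By (4), the matrices $(X^{(j)}-X_\star)/\varepsilon$ for $j=k,k+1,l$ stay bounded. Along a subsequence of these $k$, they converge to $N^0,N^+,N'\in\ker\mathcal A$, respectively.

Consider $X=X_\star+\varepsilon N$ with $N$ bounded and $\varepsilon\to0$. Because $\sigma_\star>0$, first-order perturbation of the singular value decomposition gives
$$X-X_r=\varepsilon N_\perp+o(\varepsilon),\qquad \|X_r\|_*=\|X_\star\|_*+\varepsilon\langle UV^\top,N\rangle+o(\varepsilon).$$
The singular subspaces and the polar factor of $X_r$ converge to those of $X_\star$. Consequently,
$$\mathcal J_\varepsilon(X)=\|X_\star\|_*+\varepsilon f(N)+o(\varepsilon),\qquad f(N)=\langle UV^\top,N\rangle+\sum_{i\le d-r}j_1(\sigma_i(N_\perp)).$$
The choice of $l$ gives $\|N'_\perp\|\le1$, and (12) gives $f(N')\le f(N^+)$.

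Let $W=W_{X^{(k)},\varepsilon}$. Its harmonic-mean entries satisfy $\varepsilon H_{ij}=1$ for $i,j>r$. All other entries satisfy $\varepsilon H_{ij}\le2\varepsilon/\sigma_r(X^{(k)})\to0$. Thus $\varepsilon W$ converges to the map $Z\mapsto Z_\perp$. Also $\nabla\mathcal J_\varepsilon(X^{(k)})\to UV^\top+N^0_\perp$.

By optimality of the least squares step, the matrix
$$W(X^{(k+1)})=\nabla\mathcal J_\varepsilon(X^{(k)})+W(X^{(k+1)}-X^{(k)})$$
is orthogonal to $\ker\mathcal A$. So is its limit $G=UV^\top+N^+_\perp$. Hence $N^+$ minimizes
$$g(N)=\langle UV^\top,N\rangle+\tfrac12\|N_\perp\|_F^2+\tfrac12(d-r)$$
over $\ker\mathcal A$. We have $f\le g$, with equality exactly when $\|N_\perp\|\le1$. The chain
$$g(N^+)\le g(N')=f(N')\le f(N^+)$$
therefore forces $\|G_\perp\|=\|N^+_\perp\|\le1$. By (11), $\langle F,G\rangle\le-\delta r$.

Finally, set $D=N^+-G$. Then $D_\perp=0$, so $D$ has rank at most $2r$ and
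$$\langle G,D\rangle=\langle UV^\top,D\rangle\ge-\sqrt r\,\|D\|_F\ge\|D\|_*-3\sqrt r\,\|D\|_F .$$
Thus $(D,G)$ is a $1$-pair with $\langle E,D\rangle=0$. Lemma 6 gives $|\langle F,G\rangle|\le\delta r/4$, a contradiction.

A run that stops does so at $X_\star$, by (4). This is the exception in the statement. ∎

## Appendix B Complementary Proofs

### B.1 Proof of Lemma 3 (Null Space Estimates)

Mirsky's inequality states that $\|A\pm B\|_*\ge\sum_i|\sigma_i(A)-\sigma_i(B)|$. Splitting the sum at $r$ gives (3).

Under the NSP, the right side of (3) is at least $\chi\|N\|_*$ for $N\in\ker\mathcal A$. Taking $Z=X_\star$ and then $Z=X$ gives
$$\chi\|X-X_\star\|_*\le\beta(X)\mp\Delta .$$
Mirsky's inequality also gives $\|X-X_\star\|_*\ge\beta(X)+|\Delta|$. Combining the two bounds yields
$$|\Delta|\le\frac{1-\chi}{1+\chi}\,\beta(X)=\eta\,\beta(X).\qquad∎$$

### B.2 Proof of Lemma 4 (Concentration)

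Let $\|Z\|_F=1$. Conditioning on $b_i$ shows that $a_i^\top Zb_i$ has subexponential norm at most $C$. Its second moment lies in $[1,\kappa^2]$.

**The Gram matrix.** We use Theorem 3.3 of Adamczak et al. (2011) in the following special case. Let $\xi_1,\dots,\xi_m\in\mathbb R^n$, $m\le n$, be independent and centered, with unit marginals of subexponential norm at most $\psi$. For $\theta\in(0,1)$, their Gram matrix $M$ satisfies
$$\|M/n-I\|\le C(\psi+2)^2\sqrt{m/n}\,\log\!\big(e\sqrt{n/m}\big)+\theta$$
with probability at least
$$1-Ce^{-c\sqrt m}-2\,\mathbb P\big(\max_i\big|\|\xi_i\|_2^2/n-1\big|\ge\theta\big).$$

Take $n=d^2$ and $\xi_i=(d/\sqrt\nu)\,a_i\otimes b_i$, so that $M/n=K/\nu$. By concentration of $\|a_i\|_2^2$ and $\|b_i\|_2^2$, the last probability is at most $4me^{-c\theta^2d}$. The choices $\theta=1/2$ and $\theta=\gamma/4$ give the first estimates in (7) and (8).

**A bound for weighted sums.** Suppose the triples $(z_i,a_i,b_i)$ are independent and identically distributed, with $|z_i|\le L$. Put
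$$R=\frac1m\sum_i\big(z_ia_ib_i^\top-\mathbb E\,z_ia_ib_i^\top\big).$$
For unit vectors $x,y$, the summands of $x^\top Ry$ have subexponential norm at most $CL$. Apply Bernstein's inequality on $1/4$-nets of the two spheres, each of size at most $9^d$. For $m\ge d$, this gives
$$\|R\|\le CL\sqrt{d/m}\tag{13}$$
in expectation and with probability at least $1-2e^{-d}$.

**The second estimate in (7).** We follow the small-ball method of Koltchinskii and Mendelson (2015). On the set $\mathcal D=\{Z:\|Z\|_F=1,\ \|Z\|_*\le\rho\}$, consider
$$\varphi(Z)=\frac1m\sum_i\min(|a_i^\top Zb_i|,1).$$
The Paley–Zygmund inequality gives $\mathbb E\varphi(Z)\ge c_0>0$. Symmetrization, contraction and (13) with independent signs give
$$\mathbb E\sup_{\mathcal D}(\mathbb E\varphi-\varphi)\le C\rho\sqrt{d/m}.$$
Choose $\rho=c\sqrt{m/d}$ so that this is at most $c_0/4$. By the bounded differences inequality, $\varphi\ge c_0/2$ on $\mathcal D$ with probability at least $1-e^{-cm}$.

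Since $m^{-1/2}\|\mathcal AZ\|_2\ge\varphi(Z)$, the estimate holds on $\mathcal D$. For every other $Z$ of unit Frobenius norm, it holds because $\|Z\|_*>\rho$.

**The estimates involving $F$.** Normalize $\|F\|_F=1$. Put $x=\mathcal AF$, and let $z_i$ be $x_i$ clipped to $[-L,L]$. Choose $L$, depending on $\gamma$ and $\kappa$, so that
$$\mathbb E(x_i-z_i)^2\le\mathbb Ex_i^4/L^2\le\gamma^2/(2\kappa^2).$$
By Chebyshev's inequality, $\|x\|_2\le C\sqrt m$ and $\|x-z\|_2\le\gamma\sqrt m$ with probability at least $1-C_\gamma/m$. This completes (8).

Finally,
$$\frac{\langle x,\mathcal AZ\rangle}m-\langle\Sigma_1F\Sigma_2,Z\rangle=\frac{\langle x-z,\mathcal AZ\rangle}m+\mathbb E\big[(z_1-x_1)\,a_1^\top Zb_1\big]+\langle R,Z\rangle .$$
Cauchy–Schwarz bounds the first two terms, and (13) bounds the third. This gives (9). ∎
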